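\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\xhdr}[1]{\medskip\noindent{\bfseries #1}}

\title{Counting Walks for Simple Reconstruction Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) confuse a cycle with a union of shorter cycles of the same total length. Cotta, Morris, and Ribeiro proved that running a GNN on all $k$-vertex subgraphs removes this weakness: the $n$-cycle receives a unique representation when $n-k$ is at most about $(2\log n/\log\log n)^{1/2}$. Their argument rests on two reconstruction theorems, the theory of color refinement, and universal approximation. In this work, we give a half-page proof that needs none of these tools. We fix one linear network, which counts walks, and evaluate it by double counting. The proof covers the optimal range $\max\{3,\lfloor n/2\rfloor\}\le k<n$. Further, the same network and the same identity prove the companion theorem on circular skip link graphs.
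\end{abstract}

\section{Introduction}

Message passing underlies most neural architectures for graphs, and its limits are well understood. A GNN separates no more graphs than the $1$-dimensional Weisfeiler--Leman algorithm ($1$-WL) does~\cite{morris,xu}. In particular, all $2$-regular graphs on $n$ vertices look alike to it. Cotta, Morris, and Ribeiro~\cite{cmr} addressed this with \emph{$k$-Reconstruction GNNs}, which apply a GNN to each induced $k$-vertex subgraph and pool the results. Their main expressiveness theorem~\cite[Theorem~1]{cmr} states that such a model, with $k=n-\ell$, separates the cycle $C_n$ from every other graph, provided that
\begin{equation}\label{eq:old}
\ell<(1+o(1))\Big(\frac{2\log n}{\log\log n}\Big)^{1/2}
\end{equation}
and that $n$ satisfies a second lower bound in terms of $\ell$.

Their proof has two halves. The \emph{neural half} shows that the model can recover the isomorphism types of the subgraphs. It uses that $1$-WL identifies forests~\cite{akrv}, that GNNs can simulate $1$-WL~\cite{morris,xu}, and that the pooling can approximate arbitrary multiset functions~\cite{zaheer}. The \emph{combinatorial half} recovers the cycle from those types. It uses that the degree list~\cite{taylor} and the connectedness~\cite{sw19} of an arbitrary graph are reconstructible for small $\ell$.

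\xhdr{Contributions.} We show that the isomorphism types are not needed. Four numbers identify the cycle: the total counts of walks of lengths $0$, $1$, $2$, and $k$ in its subgraphs. Summing over neighbors computes these counts by definition, so the neural half disappears. The combinatorial half becomes a direct calculation from one identity. The resulting proof invokes no outside theorem, uses a linear network whose weights are all $0$ or $1$, and applies to every pair $(n,k)$ for which the conclusion is true. As a second application of the identity, we prove~\cite[Theorem~2]{cmr} on circular skip link graphs.

\subsection{Related work}

We summarize the closest results and the ideas we borrow. Appendix~\ref{app:rel} compares the proofs.

\xhdr{Reconstruction of cycles.} The closest work is that of Spinoza and West~\cite[Corollary~1.8]{sw16}. They show that, for $n\ge6$, the isomorphism types of the $k$-vertex subgraphs determine $C_n$ exactly when $k\ge\lfloor n/2\rfloor$. The threshold is theirs, as is the plan of first forcing $2$-regularity and then excluding a short cycle. For $n\in\{6,7\}$, they also obtain regularity from two moments of the degrees, as we do for all $n$. Our double count is that of Kelly's Lemma~\cite{kelly}, applied to walks.

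\xhdr{GNNs on vertex-deleted subgraphs.} Papp et al.~\cite{papp} and Bevilacqua et al.~\cite{esan} separate particular unions of cycles by deleting vertices. The latter also separate skip link graphs of skip $2$ from those with other skips. Arvind, K\"obler, and Verbitsky~\cite{akv} prove that the $1$-WL colorings of the $(n-1)$-vertex subgraphs determine the connectedness of any graph.

\xhdr{Walks and spectra.} Walk counts are a familiar fragment of what $1$-WL and GNNs compute~\cite{chen,dell}. Verbitsky and Zhukovskii~\cite{vz} use them to canonize almost all circulant graphs. For skip link graphs, we borrow the time-reversal argument of Dvoretzky and Erd\H{o}s~\cite{de} on the range of a random walk. We also follow the classical approach to circulant isomorphism through eigenvalues in cyclotomic fields~\cite{et,lm,mps}.

\section{Preliminaries}

\xhdr{Notation and definitions.} Graphs are finite, simple, undirected, and unattributed. This is the setting of the proof in~\cite{cmr}, which recognizes a cycle by its degrees and connectedness alone.\footnote{To separate $C_n$ also from graphs carrying attributes, add one output coordinate that counts the vertices and edges with a non-default attribute.} We write $N(v)$ for the neighborhood of $v$, $d(v)$ for its degree, and $G+H$ for a disjoint union. A \emph{walk of length $t$} is a sequence $\omega=(v_0,\dots,v_t)$ in which consecutive vertices are adjacent. We let $|\omega|$ be its number of \emph{distinct} vertices. A map $r$ \emph{assigns a unique representation} to $G$ if, for every graph $H$, we have $r(H)=r(G)$ exactly when $H\simeq G$.

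\xhdr{Graph $k$-reconstruction.} The \emph{$k$-cards} of $H$ are the induced subgraphs $H[S]$ with $|S|=k$. Their isomorphism types, with multiplicity, form the \emph{$k$-deck}.

\begin{definition}[\cite{cmr}]
Let $3\le k<n$. A \emph{$k$-Reconstruction GNN} sends an $n$-vertex graph $H$ to
\[
f\big(\{\!\!\{\,h(H[S]) : S\subseteq V(H),\ |S|=k\,\}\!\!\}\big),
\]
where $h$ is a message-passing GNN and $f$ is a function of multisets.
\end{definition}

\begin{definition}[\cite{cmr,murphy}]
A \emph{circular skip link (CSL) graph} is a $4$-regular graph on $\mathbb Z_n$ in which $x$ and $y$ are adjacent exactly when $x-y$ lies in the \emph{connection set} $\{\pm1,\pm a\}$. Here, the \emph{skip} $a$ is coprime to $n$.
\end{definition}

\section{Linear Reconstruction Graph Neural Networks}

We use a single network throughout. On a card $F$, it sums over neighbors and reads out each layer by summing over vertices:
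\[
x_0(v)=1,\qquad x_{t+1}(v)=\sum_{u\in N(v)}x_t(u),\qquad w_t(F)=\sum_{v\in V(F)}x_t(v).
\]
Thus, $x_t(v)$ counts the walks of length $t$ starting at $v$, and $w_t(F)$ counts all walks of length $t$ in $F$. Taking $h=(w_0,\dots,w_{k+1})$ and letting $f$ be the sum gives the $k$-Reconstruction GNN
\[
r^{(k)}(H)=\big(R_0(H),\dots,R_{k+1}(H)\big),\qquad R_t(H)=\sum_{|S|=k}w_t(H[S]).
\]
The formula applies to graphs of any size, an empty sum being zero. If only the last layer may be read out, we carry the earlier values along in extra channels. All values are nonnegative, so inserting ReLU activations changes nothing.

\subsection{Expressive power}

\xhdr{Can a linear network identify cycles?} It can, even after half of the vertices are deleted.

\begin{theorem}[Walk counts identify cycles]\label{thm:cycle}
Let $3\le k<n\le 2k+1$. If a graph $H$ satisfies $R_t(H)=R_t(C_n)$ for $t\in\{0,1,2,k\}$, then $H\simeq C_n$. Hence, the $k$-Reconstruction GNN $r^{(k)}$ assigns a unique representation to $C_n$.
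\end{theorem}

The reason is that a walk with fewer distinct vertices survives in more cards. Walks of length at most two then reveal that $H$ is $2$-regular, and a short cycle makes $R_k$ too large because walks wrap around it. Appendix~\ref{app:cycle} contains the complete proof.

\xhdr{Can any network use smaller cards?} No, by the following known result, which we need only for optimality.

\begin{proposition}[{Spinoza and West~\cite[Theorem~1.7]{sw16}}]\label{prop:sharp}
If $p,q\ge k+1$, then $C_{p+q}$ and $C_p+C_q$ have the same $k$-deck. Thus, for $n\ge2k+2$, no $k$-Reconstruction GNN assigns a unique representation to $C_n$.
\end{proposition}

Theorem~\ref{thm:cycle} therefore contains~\cite[Theorem~1]{cmr} in full. Its hypothesis $n\le 2k+1$ reads $\ell\le\lceil n/2\rceil$, which follows from~\eqref{eq:old} for all large $n$. Nor is any small case lost in the $o(1)$ term, since the conclusion fails outside our range.

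\xhdr{Does the same network separate CSL graphs?} Yes. The next result gives~\cite[Theorem~2]{cmr} with an explicit model.

\begin{theorem}[Walk counts separate CSL graphs]\label{thm:csl}
Let $G$ and $H$ be non-isomorphic CSL graphs, and let $n=|V(G)|$. Then $r^{(n-1)}(G)\ne r^{(n-1)}(H)$.
\end{theorem}

Here, the output determines the spectrum, and the spectrum determines the graph among CSL graphs. See Appendix~\ref{app:csl} for the proof.

\section{Conclusions}

Vertex deletion lets a GNN identify cycles for an elementary reason: pooling over cards weights each walk according to how many vertices it visits. This observation replaces the reconstruction, color refinement, and approximation theorems in the original proof. It reaches the optimal card size with a linear network, and it also handles CSL graphs.

\appendix

\section{More on Linear Reconstruction GNNs}

\subsection{Relation to previous work}\label{app:rel}

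The shortest earlier route to the cycle theorem that we know of replaces the combinatorial half of~\cite{cmr} by~\cite[Corollary~1.8]{sw16}. That corollary takes the exact deck as input, so the neural half is still required. One must show that $1$-WL identifies the cards of a cycle, realize $1$-WL by a GNN, and pool without losing information. The proof below omits these three steps. What remains is comparable in length to the deck argument alone, and it has no separate small cases.

For CSL graphs, the argument in~\cite{cmr} infers different $1$-WL colorings from the skips being different. This inference needs more, as different skips can give isomorphic graphs, e.g., $2$ and $3$ for $n=7$. Appendix~\ref{app:csl} is independent of that argument.

\subsection{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}

For $1\le j\le n$, put $c_j=\binom{n-j}{n-k}$. These numbers are nonincreasing in $j$, and $c_j>0$ exactly when $j\le k$.

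\begin{lemma}\label{lem:count}
If $H$ has $n$ vertices, then $R_t(H)=\sum_\omega c_{|\omega|}$, where $\omega$ ranges over the walks of length $t$ in $H$.
\end{lemma}

\begin{proof}
A card contains $\omega$ exactly when its $n-k$ deleted vertices are chosen among the $n-|\omega|$ vertices that $\omega$ misses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
\emph{$H$ has $n$ vertices.} An $m$-vertex graph has $R_0=k\binom mk$, which is zero for $m<k$ and strictly increasing for $m\ge k$.\footnote{If one fixes the number $\ell$ of deleted vertices instead of $k$, then $R_0=(m-\ell)\binom m\ell$, with the same conclusion.}

\smallskip
\emph{$H$ is $2$-regular.} Among the walks of length two with middle vertex $v$, there are $d(v)$ on two vertices and $d(v)(d(v)-1)$ on three. Hence, Lemma~\ref{lem:count} gives
\[
R_1=c_2\sum_v d(v),\qquad R_2-R_1=c_3\sum_v d(v)(d(v)-1).
\]
As $c_2,c_3>0$, both sums take the same value on $H$ as on $C_n$, namely $2n$. Since $(d-2)^2=d(d-1)-3d+4$, we get $\sum_v(d(v)-2)^2=2n-6n+4n=0$. So $H$ is a disjoint union of cycles.

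\smallskip
\emph{$H$ has only one cycle.} Orient each cycle, and let $m_v$ be the length of the one through $v$. A walk of length $k$ is specified by its start $v$ and its steps $\sigma\in\{\pm1\}^k$. The partial sums of $\sigma$, including $0$, fill an interval of $s(\sigma)\le k+1\le n$ integers. The walk thus visits $\min\{s(\sigma),m_v\}$ vertices, whereas the same steps in $C_n$ visit $s(\sigma)$ vertices. By Lemma~\ref{lem:count},
\[
0=R_k(H)-R_k(C_n)=\sum_{v,\sigma}\big(c_{\min\{s(\sigma),m_v\}}-c_{s(\sigma)}\big).
\]
Every term is nonnegative, so every term is zero. For $\sigma=(1,\dots,1)$, this says $c_{\min\{k+1,m_v\}}=c_{k+1}=0$, that is, $m_v\ge k+1$ for every $v$. Two cycles would need at least $2k+2>n$ vertices. Hence, $H\simeq C_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:csl}}\label{app:csl}

We first read the adjacency spectrum from the output of the network.

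\begin{lemma}\label{lem:spec}
For a CSL graph $G$ on $n$ vertices, $r^{(n-1)}(G)$ determines the multiset of eigenvalues of its adjacency matrix $A$.
\end{lemma}

\begin{proof}
Let $X_0,X_1,\dots$ be the simple random walk on $G$ from a uniform vertex, so that all $n4^t$ walks of length $t$ are equally likely. Put
\[
p_t=\Pr[X_t=X_0]=\frac{\operatorname{tr}A^t}{n4^t},\qquad q_t=\Pr\big[X_0\notin\{X_1,\dots,X_t\}\big].
\]
For $k=n-1$, we have $c_j=n-j$, and Lemma~\ref{lem:count} gives $R_t/(n4^t)=n-\mathbb E\,|\{X_0,\dots,X_t\}|$. Taking differences and then reversing the walk yields
\[
\frac{R_{t-1}}{n4^{t-1}}-\frac{R_t}{n4^t}=\Pr\big[X_t\notin\{X_0,\dots,X_{t-1}\}\big]=q_t\qquad(1\le t\le n).
\]
As $G$ is vertex-transitive, conditioning on $X_0$ does not change $p_t$ or $q_t$. Splitting at the last visit to $X_0$ up to time $t$ therefore gives $\sum_{j=0}^t p_jq_{t-j}=1$. Since $q_0=1$, these equations determine $p_0,\dots,p_n$ in turn. We thus know $\operatorname{tr}A^t$ for $t\le n$, and Newton's identities give the characteristic polynomial.
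\end{proof}

The next statement belongs to the line of work in~\cite{et,lm,mps}. We claim no novelty for it and give a direct proof.

\begin{lemma}\label{lem:iso}
Two CSL graphs with the same multiset of eigenvalues are isomorphic.
\end{lemma}

\begin{proof}
Let the connection sets be $S=\{\pm1,\pm a\}$ and $T=\{\pm1,\pm b\}$ in $\mathbb Z_n$, and let $\zeta=e^{2\pi i/n}$. As $a$ is coprime to $n$, the field $\mathbb Q(\zeta)$ has an automorphism $\tau$ with $\tau(\zeta)=\zeta^a$. For a connection set $U$, the vectors $(\zeta^{jx})_{x\in\mathbb Z_n}$ form an eigenbasis with eigenvalues $\lambda_j=\sum_{u\in U}\zeta^{ju}$. Hence,
\[
\sum_{j\in\mathbb Z_n}\lambda_j\,\tau(\lambda_j)
=\sum_{u,v\in U}\ \sum_{j\in\mathbb Z_n}\zeta^{j(u+av)}
=n\,\big|\{(u,v)\in U^2: u+av=0\}\big|.
\]
The left side depends only on the multiset of eigenvalues. The right side is positive for $U=S$, because of the pair $(-a,1)$. So there are $u,v\in T$ with $av=-u$. Since $T=-T$, it follows that $vS=\{\pm v,\pm av\}\subseteq T$. Now $v$ is a unit and $|S|=|T|=4$, so $vS=T$, and $x\mapsto vx$ is an isomorphism.
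\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csl}]
Suppose that $r^{(n-1)}(G)=r^{(n-1)}(H)$. As before, $R_0$ shows that $H$ has $n$ vertices. The two graphs have the same eigenvalues by Lemma~\ref{lem:spec}, so they are isomorphic by Lemma~\ref{lem:iso}.
\end{proof}

\end{document}
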